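\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathcal S}\newcommand{\Tw}{\mathcal T}
\newcommand{\doop}{\mathrm{do}}\newcommand{\pa}{\mathrm{pa}}\newcommand{\An}{\mathrm{An}}
\newcommand{\clip}{\operatorname{clip}}

\title{Validating Equilibrium Causal Twins through Feedback:\\
Testable Rank Invariance and Its Graphical Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
A digital twin can reproduce the distribution of every hard intervention and still mispredict what would have
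happened to an individual unit. The validation theorem of Dadgostari and Nazemi excludes this failure by assuming
that the real system is monotone in scalar noises and selects equilibria as the twin does. We show that in smooth
feedback systems both assumptions can be replaced by experiments. Each additional experiment makes one node respond
to one of its existing parents through a saturated linear rule, and each unit contributes one equilibrium.
Agreement in these experiments and in the interventional kernels validates unit-level counterfactuals, for noises
of any dimension and an arbitrary unknown selection rule. We also find the exact boundary. For a faithful twin and
an ancestor $X$ of $Y$, experiments that respect the graph can validate the counterfactual effect of $X$ on $Y$ if
and only if $Y$ feeds back to $X$. The criterion extends to joint interventions. Given kernel agreement, a count of
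unsaturated equilibria certifies accuracy $\varepsilon$ from order $\varepsilon^{-3}$ units, up to a tail factor.
If the controller may read the whole state, order $\varepsilon^{-1}$ units certify that ranks move by at most
$\varepsilon$ on average, with no smoothness, independence, or kernel assumption.
\end{abstract}

\section{Introduction}
A unit-level counterfactual compares two states of one unit, and an experiment records only one. Validating such a
prediction is therefore usually thought to require an assumption linking the two states. The standard choice is
rank invariance: each mechanism is increasing in a scalar noise, so a unit keeps its rank when its parents change
\citep{CH2005}.

A two-node loop shows how an equilibrium experiment can examine this assumption. Let the twin be $V_2=V_1+Z$ and
let the system be $V_2=V_1+W_1\cos V_1+W_2\sin V_1$, with independent standard normal noises. They agree under every
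$\doop(V_1=x)$. Now set $V_1$ equal to $V_2$ clipped to $[0,1]$. In the twin, $V_1$ settles at $0$ or $1$ according
to the sign of $Z$. In the system, some units have $V_2-V_1$ positive at $V_1=0$ and negative at $V_1=1$. Neither
endpoint is an equilibrium for them. They are observed in the interior however equilibria are selected.

The closest work is \citet{DN2026}. Their Lemma~4 and Theorem~5 validate an equilibrium twin when the experiments
fix the relevant interventional kernels, the real system is monotone in its noises (their condition T1), and the two
share a rank-measurable selection rule (T3). Partial factual information needs a further identification condition
(T2). Their Section~8 shows that monotonicity cannot be tested at a node with a suitable parent that is not its
descendant. That construction leaves open whether monotonicity is needed for effects within a feedback component.

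In acyclic models, counterfactuals are identified under bijectivity and related restrictions on the true
mechanisms \citep{NAS2023,TCD2026}, and covariate heterogeneity can make a proposed outcome function testable
\citep{BDP2026}. The twin framework of \citet{Laudy2026} classifies quantities that depend on the cross-world
copula as beyond validation. \citet{RB2025} determine which counterfactual laws can be sampled when each mechanism
acts once on a unit. An equilibrium lies outside that protocol, because its location depends on how the mechanism
would respond at other inputs.

\paragraph{Main results.}
First, we prove a validation theorem that assumes none of T1, T2, and T3 for the real system
(Theorem~\ref{thm:main}). The design is explicit. Its controller reads a single parent of the manipulated node, yet
it checks every mechanism in the feedback component. On a strongly connected graph, T1 itself follows from the data
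(Corollary~\ref{cor:t1}).

Second, we characterize the queries that graph-preserving experiments can validate
(Theorem~\ref{thm:boundary}). The non-descendant parent of \citet{DN2026} is the only obstruction. We also show that
uniformly regular experiments cannot replace ours, even inside a cycle (Theorem~\ref{thm:critical}).

Third, we give finite-sample certificates whose exponents do not depend on the number of nodes
(Theorem~\ref{thm:sample} and Proposition~\ref{prop:residual}).

\paragraph{Scope.}
Except in Proposition~\ref{prop:residual}, we assume smooth mechanisms and unique equilibria under hard
interventions. \citet{DN2026} require neither, so our theorem removes their cross-world assumptions on this class
and does not contain every case of theirs. The variables are observed directly. The remaining conditions concern
the twin, which is known, and can be checked before any experiment.

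\paragraph{Organization.}
Section~\ref{sec:model} defines the model and the experiments. Section~\ref{sec:lemmas} relates equilibrium
frequencies to individual responses. Sections~\ref{sec:main} and~\ref{sec:limits} give the validation theorem and
its converses, and Section~\ref{sec:stat} gives the statistical procedures. Proofs are in the appendices.

\section{Systems, twins, and experiments}\label{sec:model}
\subsection{Model and regularity}
Let $G$ be a directed graph on $\{1,\dots,d\}$ without self-loops. Each node counts as its own ancestor and
descendant. A \emph{system} $\Sy$ consists of equations $V_i=f_i(V,U_i)$ for real variables $V_i$, where $f_i$ is
measurable and depends on $V$ only through $V_{\pa(i)}$. The noises are independent and take values in arbitrary
standard Borel spaces.

\begin{definition}[Regular system]\label{def:regular}
A system is regular, with constants $M\ge1\ge\kappa>0$, if every gradient $\nabla f_i(\cdot,u_i)$ is bounded by $M$
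and $M$-Lipschitz, and every principal minor of $I-D_vf(v,u)$ is at least $\kappa$ for all $v$ and $u$.
\end{definition}

The minor condition holds, for example, if $|\partial_jf_i|\le L_{ij}$ for a matrix $L$ of spectral radius below
one. Nothing is required of the dependence on $u_i$ beyond measurability. By the theorem of \citet{Hadamard1906},
a $C^1$ map of $\R^k$ to itself whose derivative has a uniformly bounded inverse is a diffeomorphism. A regular
system therefore has a unique factual equilibrium $V^F$ and a unique equilibrium $V^a$ under each $\doop(V_A=a)$.
The latter is $C^1$ in $a$.

A \emph{twin} $\Tw$ is a known regular system on $G$ with mechanisms $\tilde f_i(v,z_i)$ and real noises $Z_i$
having smooth positive densities. We require $\partial_z\tilde f_i\ge1/M$, and that the gradient of $\tilde f_i$ in
$(v,z_i)$ be bounded by $M$ and $M$-Lipschitz. We use common constants for $\Sy$ and $\Tw$. Let $g_i(v)$ be the
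solution $z_i$ of $v_i=\tilde f_i(v,z_i)$. The abduction map $g$ is a $C^1$ diffeomorphism of $\R^d$, and it and
its inverse are Lipschitz. Put
\[
 \tilde B(v)=(D_v\tilde f)(v,g(v)),\qquad R^A(v)=\bigl[(I-\tilde B(v))_{A^cA^c}\bigr]^{-1},\qquad R^X=R^{\{X\}}.
\]
The entry $R^A_{ji}$ is the twin's total effect on $j$ of a shift at $i$, with $A$ held fixed.

\begin{definition}[Faithful twin]
The twin is faithful if, for every $A$, we have $R^A_{ji}(v)\ne0$ for Lebesgue-almost every $v$ whenever $G$ has a
directed path from $i$ to $j$ avoiding $A$.
\end{definition}

Linear twins are faithful outside a proper algebraic set of coefficients. A real-analytic twin is faithful if each
of these entries is nonzero at some point.

\subsection{Counterfactual queries}
A query is a pair $(A,Y)$ with $Y\notin A$. Given a factual state $v$, the twin predicts the unique state
$\chi_\Tw(v;a)=v^*$ satisfying $v^*_A=a$ and $g_k(v^*)=g_k(v)$ for $k\notin A$. The twin is \emph{correct} for the
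query if, in the real system,
\begin{equation}\label{eq:correct}
 \text{almost surely,}\qquad V^a_Y=\chi_\Tw(V^F;a)_Y\quad\text{for all }a\in\R^A.
\end{equation}
Let $A_Y$ be the set of nodes of $A$ that have a directed path to $Y$ containing no other node of $A$.

\subsection{Experiments and equilibrium selection}
An experiment replaces some mechanisms by known ones, possibly with fresh independent noises, and records one
equilibrium per unit. When there are several, a \emph{selection rule} chooses among them. It may be any jointly
measurable function of the experiment's parameters, all the noises, and additional randomness. The rules of $\Sy$
and $\Tw$ are unrelated. The two \emph{agree} in an experiment if the recorded states have the same law.

A rule is \emph{componentwise} if it solves the strongly connected components of $G$ in order, each as a function
of its parents' values and its own noises. An experiment is \emph{graph-preserving} if every new mechanism reads
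only that node's parents in $G$ and the modified twin admits a componentwise rule.

We use two kinds of graph-preserving experiment. The first clamps the parents of a node. Agreement in these gives
the kernel condition used in Lemma~4 of \citet{DN2026}, which we impose at all nodes:
\begin{equation}\tag{K}\label{eq:K}
 f_i(v,U_i)\text{ and }\tilde f_i(v,Z_i)\text{ have the same law, for every $i$ and $v$.}
\end{equation}
The second changes the strength of an existing edge. Write $\clip_J$ for the projection of $\R$ onto an
interval $J$.

\begin{definition}[Gain experiment]
A gain experiment at $X$ has parameters $P\in\pa(X)$, $x,c\in\R$, $s\ne0$, and $\delta\in(0,1]$. It replaces the
equation of $X$ by
\[
 V_X=\clip_{[x,x+\delta]}\Bigl(x+\frac{V_P-c}{s}\Bigr)
\]
and leaves all other equations unchanged.
\end{definition}

Let $V(t)$ denote a unit's equilibrium under $\doop(V_X=t)$. The equilibria of a gain experiment are the states
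$V(t)$ for which $t$ is a fixed point of a continuous self-map of $[x,x+\delta]$. At least one exists, and choosing
the least $t$ is a componentwise rule.

\section{Individual responses under kernel agreement}\label{sec:lemmas}
Fix a node $X$, and write $\dot V(x)$ for the derivative of a unit's response curve $V(x)$. We first record what
the kernels determine. The lemma combines a Kac--Rice change of variables \citep{AW2009} with the observation of
\citet{HM2007} that conditional distributions determine conditional averages of structural derivatives.

\begin{lemma}[Replacing one mechanism]\label{lem:replace}
\emph{(a)} Suppose two regular systems differ only at node $j$ and have the same kernel there. Then they give the
same law to $(V^F,U_{-j})$. If $j\ne X$, they also give the same value to
$\E[\psi(V(x),U_{-j})\dot V(x)]$ for every $x$ and every bounded measurable $\psi$.

\emph{(b)} If $\Sy$ is regular and \eqref{eq:K} holds, every system that takes some mechanisms from $\Sy$ and the
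others from $\Tw$ is regular with the same constants.
\end{lemma}
\emph{Proof.} See Appendix~\ref{app:validation}. \hfill$\square$

\medskip
In the twin, the derivative is a function of the state. It equals the vector $\xi(v)$ defined by $\xi_X=1$ and
$\nabla g_k\cdot\xi=0$ for $k\ne X$, or equivalently $((I-\tilde B)\xi)_k=0$ for $k\ne X$. In the real system, put
\[
 D(x)=\dot V(x)-\xi(V(x)),\qquad \eta_i(v,u)=\nabla f_i(v,u)\cdot\xi(v)-\xi_i(v)\quad(i\ne X).
\]
Thus $D$ is the twin's error on a unit's marginal response, and $\eta_i$ is the error introduced at node $i$.

\begin{lemma}[Errors at different nodes cannot cancel]\label{lem:cancel}
Let $\Sy$ be regular and satisfy \eqref{eq:K}. For every $x$, the state $V(x)$ has the same law as in the twin, and
$\E[D(x)\mid V(x)]=0$. For all $i,P\ne X$,
\[
 \E\bigl|R^X_{Pi}(V(x))\,\eta_i(V(x),U_i)\bigr|\le\frac{(1+M)^d}{\kappa}\,\E|D_P(x)|.
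\]
\end{lemma}
\emph{Proof.} See Appendix~\ref{app:validation}. \hfill$\square$

\medskip
By Cramer's rule there is $\Lambda\ge1$, depending only on $(d,M,\kappa)$, such that $\dot V(t)$ and $\xi(V(t))$ are
bounded by $\Lambda$ and $\Lambda$-Lipschitz in $t$, for every unit of $\Sy$ or $\Tw$. A gain experiment raises an
\emph{alarm} if the recorded state satisfies
\[
 x<V_X<x+\delta\qquad\text{and}\qquad|\xi_P(V)-s|\le2\Lambda\delta.
\]
Let $m_P(x,\delta)=\iint\Pr(\text{alarm})\,ds\,dc$, with a superscript indicating the model.

\begin{lemma}[Interior equilibria measure individual error]\label{lem:alarm}
Let $\Sy$ be regular and satisfy \eqref{eq:K}. For all selection rules,
\[
 m^\Tw_P(x,\delta)\le18\Lambda^2\delta^3,\qquad
 \E|D_P(x)|\le\frac{2\,m^\Sy_P(x,\delta)}{\Lambda\delta^2}+2\Lambda\delta.
\]
\end{lemma}
\emph{Proof.} See Appendix~\ref{app:validation}. \hfill$\square$

\paragraph{Interpretation.}
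When $s$ matches a unit's response slope, the loop gain is one and almost every offset $c$ drives the controller to
saturation. Units whose slopes differ from the twin's prediction produce alarms at order $\delta^2$, against order
$\delta^3$ for the twin. Selection is handled as in \citet{Tamer2003}: an event must be recorded if it contains all
equilibria, and cannot be recorded if it contains none.

\section{Validation without monotonicity}\label{sec:main}
We now pass from marginal responses at the parents of $X$ to finite counterfactuals throughout the feedback
component.

\begin{theorem}[When feedback experiments validate the query]\label{thm:main}
Let $\Tw$ be a faithful twin, and let $(A,Y)$ be a query such that every node of $A_Y$ is a descendant of $Y$. Let
$\Sy$ be any regular system on $G$ that satisfies \eqref{eq:K} and agrees with $\Tw$ in the gain experiments at the
nodes of $A_Y$. The two selection rules are arbitrary. Then $\Tw$ is correct in the sense of \eqref{eq:correct}.

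Moreover, $(V^F,(V_Y^a)_a)$ has the same law in $\Sy$ and $\Tw$. Hence, for every measurable summary of the factual
state, the conditional laws of $V^a_Y$ given that summary coincide almost everywhere.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:validation}. \hfill$\square$

\begin{corollary}[Monotonicity as a consequence of the data]\label{cor:t1}
Let $G$ be strongly connected with $d\ge2$, and let $\Tw$ be faithful. Suppose a regular $\Sy$ satisfies
\eqref{eq:K} and agrees with $\Tw$ in the gain experiments at every node. Then there are measurable real functions
$\zeta_i$ such that $\zeta_i(U_i)$ has the law of $Z_i$ and, almost surely,
\[
 f_i(v,U_i)=\tilde f_i(v,\zeta_i(U_i))\qquad\text{for all $i$ and $v$.}
\]
\end{corollary}
\emph{Proof.} See Appendix~\ref{app:validation}. \hfill$\square$

\paragraph{Interpretation.}
The controller need not read $Y$ or estimate any noise. A failure of rank invariance along the response curve
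travels around the loop to a parent of $X$, and independence prevents the other mechanisms from hiding it. Joint
interventions are validated by running gain experiments at one node at a time.

\section{Limits of validation by feedback}\label{sec:limits}
Call a query \emph{testable} for $\Tw$ if \eqref{eq:correct} holds in every regular system on $G$ that, for some
selection rules, agrees with $\Tw$ in all graph-preserving experiments.

\begin{theorem}[A complete graphical criterion]\label{thm:boundary}
For a faithful twin, $(A,Y)$ is testable if and only if every node of $A_Y$ is a descendant of $Y$. In particular,
if $X\ne Y$ is an ancestor of $Y$, then $(\{X\},Y)$ is testable exactly when $X$ and $Y$ lie in the same strongly
connected component.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:limits}. \hfill$\square$

\medskip
Sufficiency is Theorem~\ref{thm:main}. Necessity uses a smooth version of the parent-dependent reshuffle of
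\citet{DN2026}, built from radius-dependent rotations as in \citet{HP1999}. The smooth version remains well posed
inside a cycle, which gives a second limit.

\begin{theorem}[Why uniformly regular experiments do not suffice]\label{thm:critical}
Let $\Tw$ be faithful, let $A_Y\ne\varnothing$, and fix $M'\ge M$ and $0<\kappa'\le\kappa$. There is a regular
system on $G$ that violates \eqref{eq:correct} and agrees with $\Tw$ in every experiment that leaves the twin
regular with constants $(M',\kappa')$. These experiments may add edges, and they include all hard interventions and
constant shifts.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:limits}. \hfill$\square$

\paragraph{Interpretation.}
Validation needs a return path from the outcome to the manipulated node. It also needs experiments outside every
fixed regularity class. Gain experiments meet the second requirement by bringing the loop gain to one.

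\section{Statistical procedures}\label{sec:stat}
Lemma~\ref{lem:alarm} gives a test based on one count. Let $X\ne Y$ lie in the same strongly connected component.
Assume the following quantitative form of faithfulness: for some $\lambda>0$,
\begin{equation}\label{eq:lambda}
 \max_{P\in\pa(X)}|R^X_{Pi}(v)|\ge\lambda\quad\text{for all $v$ and all $i\ne X$ in that component.}
\end{equation}
Every faithful linear twin satisfies this. We measure the error by
\[
 \mathcal E=\E\sup_{x,x'\in[0,1]}\bigl|V_Y(x')-\chi_\Tw(V(x);x')_Y\bigr|.
\]
Since $V^F=V(V^F_X)$, this covers all factual and counterfactual values of $V_X$ in $[0,1]$.

Fix $\delta\in(0,1]$. Using the twin, choose $b\ge0$ with $\Pr(|V_P(x)|>b)\le\delta$ for all $P\in\pa(X)$ and
$x\in[0,1]$. Put
\[
 Q=[-2\Lambda,2\Lambda]\times[-b-3\Lambda,b+3\Lambda],\qquad
 p_0=\frac{18\Lambda^2\delta^3}{|Q|}=\frac{9\Lambda\delta^3}{4(b+3\Lambda)}.
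\]
For each of $n$ independent units, draw $P\in\pa(X)$, $x\in[0,1]$, and $(s,c)\in Q$ uniformly and independently,
and run that gain experiment. Accept if there are at most $2np_0$ alarms.

\begin{theorem}[Finite-sample validation]\label{thm:sample}
Let $\Sy$ be regular, assume \eqref{eq:K} and \eqref{eq:lambda}, and let $n\ge3p_0^{-1}\log(1/\beta)$. There is
$C_0=C_0(d,M,\kappa)$ such that the following hold for every selection rule. If $\Sy$ has the twin's mechanisms
and noise laws, the procedure accepts with probability at least $1-\beta$. If $\mathcal E>C_0\delta/\lambda$, it
accepts with probability at most $\beta$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:stat}. \hfill$\square$

\medskip
For a fixed twin and fixed regularity constants, accuracy $\varepsilon$ thus costs
$O((1+b)\varepsilon^{-3}\log(1/\beta))$ units. Gaussian twin noises allow $b=O(\sqrt{\log(1/\varepsilon)})$.

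An experimenter who may add edges can supply the return path. For the next result, the system may have dependent
noises, measurable mechanisms, and any graph, and \eqref{eq:K} is not assumed. Suppose the mechanisms of $A$ can be
changed according to a dose $t\in[0,1]$, where $t=0$ is no intervention and $t=1$ is $\doop(V_A=a)$. Assume that
these two regimes have unique equilibria $V^F$ and $V^a$. Let $r_i=F_i\circ g_i$, where $F_i$ is the distribution
function of $Z_i$. Draw $i\notin A$, $\sigma\in\{-1,1\}$, and $\tau\in(0,1)$ uniformly and independently, and add
the equation
\[
 t=\clip_{[0,1]}\bigl(t+\sigma\{r_i(V)-\tau\}\bigr).
\]
This is the rest condition of a saturated integral controller. Here an alarm means that the selected equilibrium
has $0<t<1$, or that no equilibrium exists.

\begin{proposition}[Validation by residual feedback]\label{prop:residual}
For every selection rule, the twin has alarm probability zero, and the system satisfies
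\[
 \Delta:=\frac1{d-|A|}\sum_{i\notin A}\E|r_i(V^a)-r_i(V^F)|\le2\Pr(\text{alarm}).
\]
Zero alarm probability therefore implies $V^a=\chi_\Tw(V^F;a)$ almost surely. If $\Delta>\varepsilon$, then $n$
independent units produce no alarm with probability at most $e^{-n\varepsilon/2}$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:stat}. \hfill$\square$

\paragraph{Interpretation.}
Neither procedure estimates a density or records a unit twice. Residual feedback is compatible with the
impossibility results because their reshuffle needs its driving parent to remain a non-descendant in every regime.
The added edges remove that property.

\section{Discussion and limitations}
\paragraph{Equilibrium semantics.}
The information comes from the premise that a unit's noise stays fixed while the loop settles. This premise is part
of the equilibrium model. The results do not apply to a process that redraws its noise during adjustment.

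\paragraph{Experimental scope.}
Gain experiments operate a loop near unit gain. Saturation confines the manipulated variable to an interval of
length $\delta$, but settling may be slow, and we do not model its duration.

\paragraph{Statistical scope.}
Theorem~\ref{thm:sample} takes \eqref{eq:K} as exact, so it gives the cost of the cross-world step alone. Its
constants depend on $d$ and on regularity bounds for the real system. Proposition~\ref{prop:residual} has neither
restriction but needs a controller that reads the state.

\paragraph{Open problems.}
We do not know whether the exponent three is optimal for graph-preserving experiments. The graphical boundary under
dependent noises is also open.

\section{Conclusion}
For regular systems and faithful twins, the graph decides whether an equilibrium counterfactual needs a cross-world
assumption. If the outcome feeds back to every relevant manipulated node, kernel and gain experiments validate the
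prediction without monotonicity or a shared selection rule. Otherwise no collection of graph-preserving experiments
rules out all incorrect systems, and one must assume more or add a feedback path.

\appendix
\section{Technical arguments for validation by feedback}\label{app:validation}

\paragraph{Lemma~\ref{lem:replace}.}
Put $q_k(v)=v_k-f_k(v,U_k)$. Let $\varrho$ be a smooth probability density supported in $[-\epsilon,\epsilon]$,
with distribution function $\Theta$. Since $\nabla q_j$ is bounded,
\begin{equation}\label{eq:row}
 \E[\varrho(q_j(v))\nabla q_j(v)]=\nabla\,\E[\Theta(q_j(v))].
\end{equation}
The right side depends only on the kernel at $j$.

For (a), let $C$ be the set of nodes other than $X$. For $w\in\R^C$, let $V^{[w]}(x)$ solve $v_X=x$ and $q_C(v)=w$.
By Hadamard's theorem, $v_C\mapsto q_C(v)$ is a diffeomorphism, and $V^{[w]}$ and $\dot V^{[w]}$ are continuous in
$w$. Fix $\alpha\in\R^d$. Let $J(v)$ be the matrix with row $X$ equal to $\alpha$ and row $k$ equal to
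$\nabla q_k(v)$ for $k\in C$. At $v=V^{[w]}(x)$ we have $J\dot V^{[w]}=(\alpha\cdot\dot V^{[w]})e_X$. Multiplying
by the adjugate and reading coordinate $X$ gives
\[
 \det J=(\alpha\cdot\dot V^{[w]})\det D_Cq_C.
\]
The last determinant is positive. For bounded measurable $\psi$ that is continuous in $v$, change of variables gives
\begin{multline*}
 \E\int\psi(V^{[w]},U_{-j})\,(\alpha\cdot\dot V^{[w]})\prod_{k\in C}\varrho(w_k)\,dw\\
 =\int_{\{v_X=x\}}\E\Bigl[\psi(v,U_{-j})\det J(v)\prod_{k\in C}\varrho(q_k(v))\Bigr]dv_C.
\end{multline*}
Fubini's theorem applies because the left side is finite when its integrand is replaced by its absolute value.

On the right, $U_j$ enters only through the vector $\varrho(q_j)\nabla q_j$, and it enters linearly. By
independence and \eqref{eq:row}, the right side is the same in both systems. As $\epsilon\to0$, the left side tends
to $\E[\psi(V(x),U_{-j})\,\alpha\cdot\dot V(x)]$ by dominated convergence. These test functions determine a finite
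signed measure, so the equality extends to all bounded measurable $\psi$. For $V^F$, repeat the argument with $C$
the set of all nodes, $J=Dq$, and the factor $\alpha\cdot\dot V^{[w]}$ omitted.

For (b), coordinate $j$ of \eqref{eq:row} shows that $\E\varrho(q_j(v))$ is the same in $\Sy$ and $\Tw$. It is
positive because $Z_j$ has a positive density. Hence the ratio
\[
 \E[\varrho(q_j(v))\nabla f_j(v,U_j)]\big/\E\varrho(q_j(v))
\]
is also the same in both. Computed in $\Sy$, it lies in the closed convex hull of
$\{\nabla f_j(v,u):u\}$. Computed in $\Tw$, it averages over $|Z_j-g_j(v)|\le M\epsilon$ and tends to
$(\nabla_v\tilde f_j)(v,g_j(v))$. The convex hull does not depend on $v_j$, while $g_j(v)$ ranges over $\R$ as $v_j$
varies. So the hull contains $\nabla_v\tilde f_j(v,z)$ for every $z$. A principal minor is affine in each row, and
the rows of $D_vf(v,u)$ vary separately with $u$. The lower bound $\kappa$ therefore persists when any rows are
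replaced by rows of the twin. The gradient bounds hold node by node.

\paragraph{Lemma~\ref{lem:cancel}.}
Replace the mechanisms at nodes other than $X$ by those of the twin, one at a time. All intermediate systems are
regular, so Lemma~\ref{lem:replace}(a) applies at each step. Since $\dot V_X=1$, each step preserves the law of
$V(x)$. It therefore also preserves $\E[\psi(V(x))D(x)]$. This expectation is zero in the twin, which proves the
first two claims.

Now make the same replacements except at $i$, and call the result $\Sy^{(i)}$. The law of $(V(x),U_i)$ and all
expectations $\E[\psi(V(x),U_i)D(x)]$ are the same in $\Sy$ and $\Sy^{(i)}$. Let $B$ be the Jacobian of the
mechanisms of $\Sy^{(i)}$ at $V(x)$. For $k\ne i,X$ we have $Z_k=g_k(V(x))$, so row $k$ of $B$ is row $k$ of
$\tilde B(V(x))$. Using $((I-B)\dot V)_C=0$ and $D_X=0$, we obtain $(I-B)_{CC}D_C=\eta_ie_i$. Cofactors that delete
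row $i$ are the same for $I-B$ and $I-\tilde B$. Cramer's rule gives, in $\Sy^{(i)}$,
\[
 D_P=\frac{\det(I-\tilde B)_{CC}}{\det(I-B)_{CC}}\;R^X_{Pi}\,\eta_i.
\]
The fraction is at least $\kappa/(1+M)^d$. Take $\psi(v,u)=\operatorname{sign}\{R^X_{Pi}(v)\eta_i(v,u)\}$. Then
\[
 \E^{\Sy}|D_P|\ \ge\ \E^{\Sy}[\psi D_P]\ =\ \E^{\Sy^{(i)}}[\psi D_P]\ \ge\
 \frac{\kappa}{(1+M)^d}\,\E|R^X_{Pi}\eta_i|,
\]
and the last expectation has the same value in both systems.

\paragraph{Lemma~\ref{lem:alarm}.}
By Tonelli's theorem, $m_P$ is the expected area of the set of pairs $(s,c)$ for which a given unit raises an
alarm. We bound this area for each unit.

In the twin, an alarm requires some $t\in(x,x+\delta)$ with $c=V_P(t)-s(t-x)$ and
$|\xi_P(V(t))-s|\le2\Lambda\delta$. Then $|\dot V_P-s|\le3\Lambda\delta$ throughout $[x,x+\delta]$. This confines $s$
to an interval of length $6\Lambda\delta$. For each such $s$, the range of $t\mapsto V_P(t)-s(t-x)$ has length at
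most $3\Lambda\delta^2$. The area is at most $18\Lambda^2\delta^3$.

In the system, put $\mu=\xi_P(V(x))$. Let $\sigma=1$ if $\mu\ge0$ and $\sigma=-1$ otherwise. Consider the values $s$
with $0<\sigma(s-\mu)<\Lambda\delta$. They have sign $\sigma$, and they satisfy
$|\xi_P(V(t))-s|\le2\Lambda\delta$ for all $t\in[x,x+\delta]$. The left endpoint is an equilibrium exactly when
$(V_P(x)-c)/s\le0$. The right endpoint is one exactly when $(V_P(x+\delta)-c)/s\ge\delta$. Both fail when
\begin{equation}\label{eq:forced}
 \sigma\{V_P(x+\delta)-s\delta\}<\sigma c<\sigma V_P(x),
\end{equation}
and then every equilibrium raises an alarm. Since $|V_P(x+\delta)-V_P(x)-\delta\dot V_P(x)|\le\Lambda\delta^2$ and
$\sigma s\ge\sigma\mu$, the set of $c$ in \eqref{eq:forced} has length at least
$\delta\{(-\sigma D_P(x))^+-\Lambda\delta\}$. The unit's area is therefore at least
\begin{equation}\label{eq:area}
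 \Lambda\delta^2\{(-\sigma D_P(x))^+-\Lambda\delta\}.
\end{equation}
The sign $\sigma$ is a function of $V(x)$, so Lemma~\ref{lem:cancel} gives $\E[\sigma D_P(x)]=0$. Thus
$\E(-\sigma D_P(x))^+=\frac12\E|D_P(x)|$. Taking expectations in \eqref{eq:area} proves the bound.

\paragraph{Theorem~\ref{thm:main}.}
Put $N=\An(Y)$. Each $X\in A_Y$ is both an ancestor and a descendant of $Y$, so $\An(X)=N$. Fix such an $X$ and a
node $i\in N\setminus\{X\}$. Let
\[
 H_i(u)=\{v\in\R^d:v_i=f_i(v,u)\}
\]
be the set on which the true equation of $i$ holds.

\emph{Step 1: the error at $i$ vanishes at equilibrium.}
Agreement gives $m_P^\Sy=m_P^\Tw$. By Lemma~\ref{lem:alarm}, $\E|D_P(x)|\le38\Lambda\delta$ for every
$\delta\in(0,1]$. Hence $D_P(x)=0$ almost surely, for each $x$ and each $P\in\pa(X)$. Take a simple directed path
from $i$ to $X$, and let $P$ be its last node before $X$. Faithfulness gives $R^X_{Pi}\ne0$ almost everywhere.
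Choose a countable dense set of values $x$ for which this holds almost everywhere on the slice $\{v_X=x\}$. The
state $V(x)$ has the twin's law, which has a density on that slice. Lemma~\ref{lem:cancel} now gives
$\eta_i(V(x),U_i)=0$ almost surely for these $x$.

\emph{Step 2: it vanishes on all of $H_i$.}
The last equality also holds in $\Sy^{(i)}$, where $(V(x),U_i)$ has the same law. In that system, given $U_i=u$, the
state $V(x)$ is a continuous function of $(Z_k)_{k\ne i,X}$, and these noises have full support. Every $v\in H_i(u)$
with $v_X=x$ is attained, at $Z_k=g_k(v)$. So for almost every $u$, the function $\eta_i(\cdot,u)$ vanishes on
$H_i(u)\cap\{v_X=x\}$ for a dense set of $x$. Since $H_i(u)$ is the graph of a continuous function of $v_{-i}$, it
vanishes on all of $H_i(u)$.

\emph{Step 3: the twin's response curves preserve $H_i$.}
Fix such a $u$ and put $q_i(v)=v_i-f_i(v,u)$. Changing coordinate $i$ by $-q_i(v)$ moves $v$ into $H_i(u)$. As
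$\eta_i(\cdot,u)$ is Lipschitz, $|\eta_i|\le L|q_i|$ for some $L$. Along the flow of the bounded Lipschitz field
$\xi$, the derivative of $q_i$ is $-\eta_i$. By Gr\"onwall's inequality, the flow preserves $H_i(u)$. Along a flow
line, $v_X$ runs through $\R$ and $g_k$ is constant for $k\ne X$. The flow lines are thus exactly the level sets of
$g_{-X}$. We conclude that, almost surely,
\begin{equation}\label{eq:invariant}
 g(H_i(U_i))\text{ is invariant under arbitrary changes of coordinate }X.
\end{equation}

\emph{Step 4: the prediction solves the true equations.}
On any directed path from $A$ to $Y$, the last node of $A$ belongs to $A_Y$. Once $A_Y$ is clamped, the other nodes
of $A$ are therefore not ancestors of $Y$. The equations on an ancestral set involve only that set and have a
unique solution. So in both models we may assume $A=A_Y$.

Let $v^*=\chi_\Tw(V^F;a)$. The vectors $g(v^*)$ and $g(V^F)$ differ only in coordinates of $A$. For
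$i\in N\setminus A$ we have $V^F\in H_i(U_i)$, and applying \eqref{eq:invariant} once for each $X\in A$ gives
$v^*\in H_i(U_i)$. Thus $v^*$ satisfies the true equations on $N\setminus A$ and has $v^*_A=a$. Uniqueness on the
ancestral set $N$ gives $V^a_N=v^*_N$. The exceptional null set does not depend on $a$, which proves
\eqref{eq:correct}.

Finally, Lemma~\ref{lem:replace}, applied node by node, shows that $V^F$ has the same law in both models. In both,
$(V_Y^a)_a$ is the same function of $V^F$. The joint laws therefore agree.

\paragraph{Corollary~\ref{cor:t1}.}
Steps 1--3 give \eqref{eq:invariant} for every $X\ne i$. Hence $H_i(U_i)=\{v:g_i(v)\in E\}$ for some set
$E\subseteq\R$ depending on $U_i$. A line parallel to axis $i$ meets $H_i(U_i)$ exactly once, and $g_i$ maps that
line bijectively onto $\R$. So $E$ consists of one point, namely $\zeta_i(U_i):=g_i(f_i(0,U_i)e_i)$. This is the
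stated identity. By \eqref{eq:K} and the injectivity of $\tilde f_i(0,\cdot)$, the variable $\zeta_i(U_i)$ has the
law of $Z_i$.

\section{Technical arguments for the limits of validation}\label{app:limits}

\paragraph{A smooth reshuffle.}
Let $X\in A_Y$. Fix a simple directed path from $X$ to $Y$ containing no other node of $A$, and an edge $\pi\to k$
on it. Write $Z_k=h(W_1)$, where $W_1$ is standard normal and $h$ is a smooth increasing diffeomorphism. Let $W_2$
be another independent standard normal. Choose a smooth $\omega:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero
on $[2,\infty)$. For $0<\epsilon<\pi/4$, where $\pi/4$ denotes the usual angle, put
\[
 \theta=\epsilon\tanh(v_\pi)\,\omega(W_1^2+W_2^2),\qquad \zeta(v_\pi)=h(W_1\cos\theta+W_2\sin\theta).
\]
Let $\Sy_\epsilon$ be the twin with the mechanism at $k$ replaced by $\tilde f_k(v,\zeta(v_\pi))$, whose noise is
$U_k=(W_1,W_2)$.

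A rotation through an angle depending on the radius preserves the standard normal law in the plane. So
$\zeta(v_\pi)$ has the law of $Z_k$ for each $v_\pi$, and \eqref{eq:K} holds. The first two derivatives of $\zeta$
are $O(\epsilon)$, uniformly in $v_\pi$ and $U_k$. Each Jacobian of $\Sy_\epsilon$ thus differs by $O(\epsilon)$, in
one entry, from a Jacobian of the twin. Hence $\Sy_\epsilon$ is regular for small $\epsilon$.

We show that it violates \eqref{eq:correct}. At $a=V_A^F$, both $\chi_\Tw(V^F;a)$ and $V^a$ equal $V^F$. Let $\gamma$
and $\gamma'$ be their respective derivatives in $a_X$ at that point. Since $\zeta(V^F_\pi)=g_k(V^F)$, the true
Jacobian at $V^F$ is
\[
 \tilde B(V^F)+\nu\,e_ke_\pi^\top,\qquad \nu=\partial_z\tilde f_k\cdot\zeta'(V^F_\pi).
\]
The vectors $\gamma$ and $\gamma'$ agree on $A$, and subtracting the linearized equations gives
\[
 \gamma'_j-\gamma_j=\nu\,\gamma'_\pi\,R^A_{jk}(V^F)\qquad(j\notin A).
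\]
By Lemma~\ref{lem:replace}(a), $V^F$ has the twin's law and hence a density. Faithfulness then shows that
$R^A_{Yk}(V^F)$ and $\gamma_\pi=R^{A\setminus\{X\}}_{\pi X}/R^{A\setminus\{X\}}_{XX}$ are almost surely nonzero. So
is $\gamma'_\pi$, because $\gamma'_\pi=0$ would force $\gamma'=\gamma$. On the event
$\{W_1^2+W_2^2<1,\ W_2>|W_1|\}$, which has positive probability, $W_2\cos\theta-W_1\sin\theta>0$ and hence $\nu>0$.
There $\gamma'_Y\ne\gamma_Y$ almost surely, which contradicts \eqref{eq:correct}.

\paragraph{Theorem~\ref{thm:boundary}.}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity, let $X\in A_Y$ not be a descendant of $Y$. On the
path above, let $k$ be the first descendant of $Y$ and let $\pi$ be its predecessor. Then $\pi$ is not a descendant
of $k$. Form $\Sy_\epsilon$ using this edge.

Take any graph-preserving experiment and any componentwise rule for the twin. If the experiment replaces mechanism
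$k$, the modified models coincide. Otherwise, the selected value $V_\pi$ is a function of noises other than $Z_k$.
Apply the twin's rule with $\zeta(V_\pi)$ in place of $Z_k$. This leaves $V_\pi$ unchanged and selects an equilibrium
of the modified $\Sy_\epsilon$. Conditionally on all the other noises, $\zeta(V_\pi)$ has the law of $Z_k$. The
recorded states therefore have the same law. Since $\Sy_\epsilon$ violates \eqref{eq:correct}, the query is not
testable.

\paragraph{Theorem~\ref{thm:critical}.}
Form $\Sy_\epsilon$ using any edge of the path, and consider an experiment in the stated class. If it replaces
mechanism $k$, the modified models coincide. Otherwise they differ only at $k$ and have the same kernel there. Each
Jacobian of the modified $\Sy_\epsilon$ is within $O(\epsilon)$ of a Jacobian of the modified twin. For $\epsilon$
small in terms of $\Tw$, $M'$, and $\kappa'$ alone, the modified $\Sy_\epsilon$ is therefore regular with constants
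$(2M',\kappa'/2)$. Lemma~\ref{lem:replace}(a), applied on the complete graph, shows that the equilibrium laws agree.

\section{Technical arguments for the statistical procedures}\label{app:stat}

\paragraph{Theorem~\ref{thm:sample}.}
The alarm count is binomial with some success probability $p$. For the twin, Lemma~\ref{lem:alarm} gives
$p\le p_0$, and the Chernoff bound makes the rejection probability at most $e^{-np_0/3}\le\beta$. If $p\ge4p_0$, the
acceptance probability is at most $e^{-np/8}\le\beta$. It remains to show that $p<4p_0$ implies
$\mathcal E\le C_0\delta/\lambda$.

Let $m_P^Q$ be the alarm integral restricted to $Q$. For a unit with $|V_P(x)|\le b$, the pairs counted in
\eqref{eq:area} satisfy $|s|\le2\Lambda$ and $|c-V_P(x)|\le3\Lambda$, so they lie in $Q$. The other units have
probability at most $\delta$, because $V(x)$ has the twin's law. Since $|D_P|\le2\Lambda$,
\[
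 m_P^Q(x,\delta)\ge\Lambda\delta^2\bigl\{\tfrac12\E|D_P(x)|-3\Lambda\delta\bigr\}.
\]
The average of $m^Q_P(x,\delta)$ over $P$ and $x$ equals $p|Q|<72\Lambda^2\delta^3$. Hence
\begin{equation}\label{eq:total}
 \sum_{P\in\pa(X)}\int_0^1\E|D_P(x)|\,dx\le150\,d\Lambda\delta.
\end{equation}

Below, $C$ denotes constants depending only on $(d,M,\kappa)$. Put $N'=\An(X)\setminus\{X\}$. The field $\xi$
vanishes on non-descendants of $X$, so $\eta_i=0$ for such nodes. Every other $i\in N'$ lies in the component of
$X$, where \eqref{eq:lambda} and Lemma~\ref{lem:cancel} give $\lambda\E|\eta_i|\le C\sum_P\E|D_P|$. In the real
system, $(I-D_vf)_{N'N'}D_{N'}=\eta_{N'}$, so $|D_{N'}|\le C|\eta_{N'}|$. For $i\in N'$, the derivative of
$g_i(V(x))$ is $\nabla g_i\cdot D(x)$, which involves only $D_{N'}$.

Under $\doop(V_X=x')$, the twin's value of $Y$ is a $C$-Lipschitz function of $z_{N'}$. It equals $V_Y(x')$ at
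$z=g(V(x'))$, and it equals $\chi_\Tw(V(x);x')_Y$ at $z=g(V(x))$. Therefore
\[
 \mathcal E\le C\int_0^1\E|D_{N'}(x)|\,dx\le\frac C\lambda\sum_{P\in\pa(X)}\int_0^1\E|D_P(x)|\,dx,
\]
and \eqref{eq:total} completes the proof.

\paragraph{Proposition~\ref{prop:residual}.}
In the twin, mechanism $i$ is unchanged at every dose, so each equilibrium has $r_i(V)=F_i(Z_i)$. This differs from
$\tau$ almost surely. Hence no equilibrium is interior, and the endpoint indicated by the sign of
$\sigma\{F_i(Z_i)-\tau\}$ is an equilibrium.

In the system, $t=0$ is an equilibrium only if $\sigma\{r_i(V^F)-\tau\}\le0$, and $t=1$ is one only if
$\sigma\{r_i(V^a)-\tau\}\ge0$. If $\tau$ lies strictly between the two ranks, both conditions fail for one value of
$\sigma$. Given the unit and $i$, an alarm thus has probability at least $\frac12|r_i(V^a)-r_i(V^F)|$. Averaging
gives the inequality. If $\Delta=0$, then $g_i(V^a)=g_i(V^F)$ almost surely for all $i\notin A$, which is the
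definition of the twin's prediction. If $\Delta>\varepsilon$, the probability of no alarm is at most
$(1-\varepsilon/2)^n\le e^{-n\varepsilon/2}$.

\end{document}
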